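\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}{Example}

\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Kr}{\mathcal{K}}
\newcommand{\Ot}{\widetilde{O}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\range}{range}
\DeclareMathOperator{\MM}{MM}

\title{Sparse Linear Systems and Clifford Circuits below the Cost of Elimination via Randomized Block Pivots}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Elimination along a tree decomposition with bags of size $\tau$ solves an $n\times n$ linear system with $O(n\tau^{\omega-1})$ operations and $O(n\tau)$ storage, where $2<\omega\le 3$ is the exponent of the matrix multiplication algorithm used.
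We show that for sparse matrices both bounds can be lowered by a power of $\tau$.
Given such a decomposition for a matrix with at most $m\ge n$ nonzeros, over any field and of any rank, our Monte Carlo algorithm computes the rank, the determinant, and an implicit generalized inverse with $\Ot(m\tau^{\omega-1-\delta})$ exact field operations.
Here $\delta=(\omega-2)^2/(2\omega-3)$, and $\Ot$ hides powers of $\log n$.
The storage and the cost of each subsequent solve are $\Ot(m\tau^{1-\delta})$.
With classical matrix multiplication these bounds are $\Ot(m\tau^{5/3})$ and $\Ot(m\tau^{2/3})$, and with rectangular multiplication the first becomes $\Ot(m\tau^{1.28})$.
The same running times hold for sampling from graph states.
As a consequence, a nonadaptive Clifford circuit on $w$ qubits with $\ell\ge w$ gates, measurements, and resets can be sampled in time $\Ot(\ell w^{\omega-1-\delta})$, improving on $O(\ell w^{\omega-1})$.
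\end{abstract}

\section{Introduction}

Since George introduced nested dissection in 1973~\cite{george}, the cost of a sparse direct solver has been measured by the dense matrices it forms on separators.
Lipton, Rose, and Tarjan~\cite{lrt} extended the method to general graphs with small separators.
Suppose that $n\times n$ matrices are multiplied with $O(n^\omega)$ operations, $2<\omega\le3$.
Then a positive definite matrix whose graph has a tree decomposition with bags of size $\tau$ can be factorized with $O(n\tau^{\omega-1})$ operations, and its Cholesky factor has $O(n\tau)$ nonzeros.
Much later work has aimed to reach the same bounds over arbitrary fields, where pivots may vanish.
Alon and Yuster~\cite{alonyuster} did so for nested dissection.
In terms of treewidth, Fomin, Lokshtanov, Pilipczuk, Saurabh, and Wrochna~\cite{fomin} obtained the cost $O(n\tau^3)$, F\"urer, Hoppen, and Trevisan~\cite{furer} obtained $O(n\tau^2)$, and Solomonik~\cite{solomonik} attained the Cholesky bound $O(n\tau^{\omega-1})$.

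The Cholesky bound is the natural target when the bags are dense, so that the matrix has $\Theta(n\tau)$ nonzeros.
However, elimination can incur the same cost on a matrix with $O(n)$ nonzeros (see Example~\ref{ex:chain}).
For such matrices a second approach is available.
Wiedemann's algorithm~\cite{wiedemann} solves a sparse system with $O(n^2)$ operations, and Eberly, Giesbrecht, Giorgi, Storjohann, and Villard~\cite{eggsv06,eggsv07} used block Krylov spaces to invert a sparse matrix in less than matrix multiplication time.
Their technique has been developed further in exact arithmetic~\cite{casacuberta,giesbrecht} and in finite precision~\cite{pengvempala}.
These methods cost at least $n^2$, so they offer no improvement once $n\ge\tau^{\omega-1}$.
We are not aware of an earlier algorithm for sparse matrices of treewidth $\tau$ that is nearly linear in $n$ and has an exponent of $\tau$ below $\omega-1$.

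A principal motivation, as in~\cite{solomonik}, is the simulation of Clifford circuits, which leads to sparse and highly singular matrices over GF(2).
On $w$ qubits, the tableau method of Aaronson and Gottesman~\cite{aaronson} spends $O(w)$ time per gate and $O(w^2)$ per measurement.
The graph state algorithms of Gosset, Grier, Kerzner, and Schaeffer~\cite{gosset} and of Pang and Solomonik~\cite{pang} run in time $O(n\tau^{\omega-1})$, which amounts to $O(w^{\omega-1})$ per operation.
This is the best bound we know of for long circuits in which a constant fraction of the operations are measurements, such as repeated syndrome extraction.

In this paper, we lower the exponent $\omega-1$ in both problems by
\begin{equation}\label{eq:delta}
\delta=\frac{(\omega-2)^2}{2\omega-3},
\end{equation}
which is positive for every $\omega>2$.
For a matrix with $O(n)$ nonzeros, the exponents of $\tau$ in the running time compare as follows.
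\begin{center}
\begin{tabular}{lcc}
matrix multiplication used & elimination & this paper\\ \hline
classical & $2$ & $5/3$\\
square and rectangular, any field~\cite{alman,legall} & $1.372$ & $1.28$\\
exponent $9/4+o(1)$ over $\mathbb{C}$, from the preprint~\cite{openai} & $5/4+o(1)$ & $29/24+o(1)$
\end{tabular}
\end{center}

We cut the tree decomposition into pieces with $k\gg\tau$ vertices, each of which meets the rest of the graph in $O(\tau)$ vertices.
The interior of a piece is used as a single block pivot, and its inverse is kept in the block Krylov form of~\cite{eggsv07}.
Dense elimination is applied only to the remaining interface system, whose order is $O(n\tau/k)$.
This reverses the usual arrangement in domain decomposition, where the interiors are factorized and the interface is solved by a Krylov method.

Two obstacles arise from singularity.
First, the interior of a piece may have nullity comparable to $k$.
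In~\cite{solomonik}, the surplus rows are identified by an LU factorization and removed, an operation called peeling.
Doing this for a whole piece would cost $O(k\tau^{\omega-1})$ and cancel our gain.
We use a random transformation after which the rows to be peeled are known from their position alone.
Second, sampling from a graph state is not just a linear system.
It requires the values of a quadratic form on the entire null space, and we cannot afford to compute a basis of that space.
We obtain these values from the diagonal of an implicitly given matrix.

Section~\ref{sec:bg} fixes the model and states the known results that we use.
The remaining sections contain the following,
\begin{itemize}
\item in Section~\ref{sec:pivot}, we show how to use a sparse block of any rank as a pivot, building on the preconditioners of Kaltofen and Saunders~\cite{kaltofen} and the block projections of~\cite{eggsv07},
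\item our main result, in Section~\ref{sec:sparse}, computes the rank, the determinant, and a generalized inverse of a matrix with at most $m\ge n$ nonzeros with $\Ot(m\tau^{\omega-1-\delta})$ operations, after which each solve costs $\Ot(m\tau^{1-\delta})$; a smaller gain persists whenever $m$ is polynomially below $n\tau^{\omega-2}$,
\item in Section~\ref{sec:clifford}, we obtain the same running time for samples and outcome probabilities of graph states and nonadaptive Clifford circuits.
\end{itemize}
All of our algorithms are Monte Carlo and assume exact arithmetic and a given tree decomposition.
The notation $\Ot$ hides powers of $\log n$, so the improvement takes effect when $\tau$ exceeds a fixed power of $\log n$.

\section{Background}
\label{sec:bg}

\subsection{Notation and Computational Model}

We write $A[I,J]$ for the submatrix with rows $I$ and columns $J$, and use $:\!r$ for the first $r$ indices.
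The graph of $A\in\F^{n\times n}$ has vertex set $V=\{1,\ldots,n\}$ and an edge $\{i,j\}$, $i\ne j$, whenever $a_{ij}\ne0$ or $a_{ji}\neq0$.
A tree decomposition is a tree of subsets of $V$, called bags, such that every edge lies in a bag and the bags containing any given vertex form a nonempty subtree.
The input consists of $A$ and a tree decomposition $T$ with $O(n)$ bags, each of size at most $\tau\le n$.
Throughout, $m\ge n$ is an upper bound on the number of nonzeros of $A$.

We count field operations and operations on $O(\log n)$-bit integers.
An event holds with high probability if it fails with probability at most $n^{-c}$, where the constant $c$ may be chosen freely.
Random scalars are drawn independently and uniformly from a set $\Omega$ whose size is a sufficiently large power of $n$.
If $\F$ contains such a set, we let $\E=\F$.
Otherwise, we take $\Omega$ in an extension field $\E$ of degree $O(\log n)$, in which an operation costs $\Ot(1)$.
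By the Schwartz--Zippel lemma, polynomially many nonzero polynomials of degree $n^{O(1)}$ are all nonzero at a random point with high probability.
We fix an $\F$-linear map $\pi:\E\to\F$ with $\pi(1)=1$, such as the constant coefficient, and apply it to matrices entrywise.

Let $\MM(s,t)\ge s^2+st$ be a nondecreasing bound on the cost of multiplying an $s\times s$ matrix by an $s\times t$ matrix.
We may take $\MM(s,1)=O(s^2)$, and $\MM(s,t)=O(ts^{\omega-2})$ for $t\geq s$.
We say that a matrix has \emph{product cost} $\mu$ if both it and its transpose can be applied to a vector with $\mu$ operations, where $\mu$ is at least its number of rows and its number of columns.
A Toeplitz matrix of order $\nu$ has product cost $\Ot(\nu)$, by fast polynomial multiplication.

\subsection{Generalized Inverses and Peeling}

A generalized inverse of $A$ is any matrix $A^-$ with $AA^-A=A$.
The system $Ax=b$ is solvable exactly when $A^-b$ solves it, and $I-A^-A$ is a projector onto $\ker A$.
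If $A$ has entries in $\F$ and $A^-$ is a generalized inverse over $\E$, then $\pi(A^-)$ is one over $\F$, and $\pi(A^-)b=\pi(A^-b)$ for $b$ over $\F$.
Since rank is unchanged by field extension, we may compute over $\E$.
The rank and a generalized inverse of a rectangular matrix $B$ can be read off from those of $\left[\begin{smallmatrix}0&B\\0&0\end{smallmatrix}\right]$, whose graph is the bipartite graph of $B$.

We use peeling in the following form, in which the coefficients of the linear dependencies are never needed.

\begin{lemma}\label{lem:peel}
Suppose that the rows $I$ of a matrix $X$ span its row space and the columns $J$ span its column space.
Then $\rank X[I,J]=\rank X$, and any generalized inverse of $X[I,J]$, padded with zeros, is a generalized inverse of $X$.
\end{lemma}
\begin{proof}
Write $X=YX[I,:]=X[:,J]Z$ and $X_0=X[I,J]$.
Then $X[:,J]=YX_0$, $X[I,:]=X_0Z$, and $X=YX_0Z$.
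Hence the ranks agree, and $X[:,J]X_0^-X[I,:]=YX_0X_0^-X_0Z=X$.
\end{proof}

If $N$ is nonsingular and $\hat X=X_{22}-X_{21}N^{-1}X_{12}$, block elimination gives the generalized inverse
\begin{equation}\label{eq:block}
\begin{bmatrix}N&X_{12}\\X_{21}&X_{22}\end{bmatrix}^-=
\begin{bmatrix}I&-N^{-1}X_{12}\\0&I\end{bmatrix}
\begin{bmatrix}N^{-1}&0\\0&\hat X^-\end{bmatrix}
\begin{bmatrix}I&0\\-X_{21}N^{-1}&I\end{bmatrix}.
\end{equation}

\subsection{Elimination along a Tree Decomposition}

\begin{proposition}[{Solomonik~\cite[Section~5]{solomonik}}]\label{prop:tree}
Given a matrix and a binary tree decomposition of its graph with $b$ bags of size $O(\tau)$, one can find a nonsingular submatrix of maximum order, and an LU factorization of it with $O(b\tau^2)$ nonzeros, using $\Ot(b\tau^\omega)$ operations.
\end{proposition}

This factorization gives the rank and the determinant.
By Lemma~\ref{lem:peel}, it also gives a generalized inverse with product cost $O(b\tau^2)$.
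A tree decomposition can always be coarsened so that $b=O(n/\tau)$, which yields the Cholesky bound.
Sparsity of the input does not in general allow a better elimination order.

\begin{example}\label{ex:chain}
Take $n/t$ copies of a cubic expander on $t$ vertices, and join consecutive copies by perfect matchings.
Pairs of consecutive copies form a tree decomposition with $\tau=2t$, and $m\le 6n$.
Each copy has treewidth $\Theta(t)$, so every tree decomposition has, for each copy, a bag containing $\Theta(t)$ of its vertices.
As the copies are disjoint, $\sum_{\mathcal B}|\mathcal B|^\omega$ is at least a constant times $n\tau^{\omega-1}$.
Similarly, every chordal completion has a clique of size $\Theta(t)$ in each copy.
Hence the Cholesky factor has at least a constant times $n\tau$ structural nonzeros in every order.
\end{example}

\subsection{Black-Box and Block Hankel Matrices}

\begin{proposition}[Wiedemann~\cite{wiedemann}, Kaltofen and Saunders~\cite{kaltofen}]\label{prop:wied}
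The rank and the determinant of a matrix over $\E$ of order $\nu=O(n)$ and product cost $\mu$ can be computed with high probability using $\Ot(\nu\mu)$ operations.
\end{proposition}

The next result combines the inversion formula of Labahn, Choi, and Cabay~\cite{labahn} with the order basis algorithm of Giorgi, Jeannerod, and Villard~\cite{giorgi}.

\begin{proposition}[see~\cite{eggsv06,eggsv07}]\label{prop:hankel}
Let $H$ be a nonsingular block Hankel matrix with $d\times d$ blocks of size $s\times s$.
With $\Ot(ds^\omega)$ operations, one can compute block Hankel matrices $H_1,H_2$ and block Toeplitz matrices $T_1,T_2$, with the same blocking, such that $H^{-1}=H_1T_1-H_2T_2$.
\end{proposition}

This representation has size $O(ds^2)$.
Applying one of its factors to $t$ vectors amounts to multiplying an $s\times s$ by an $s\times t$ polynomial matrix of degree $O(d)$.
By evaluation and interpolation, $H^{-1}$ and $H^{-T}$ can therefore be applied to $t$ vectors with $\Ot(d\MM(s,t))$ operations.

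\section{Sparse Block Pivots of Arbitrary Rank}
\label{sec:pivot}

In this section, $M$ is a square matrix of order $\nu\le n$, which will later be the interior of a piece.
We first transform $M$ so that its pivots and its redundant rows lie in known positions, and then represent the inverse of the pivot block.

\subsection{Peeling by Position}

Let $U$ be a unit upper triangular Toeplitz matrix and $L$ a unit lower triangular Toeplitz matrix, both of order $\nu$, whose free entries are independent and random.
Part (i) below is due to Kaltofen and Saunders~\cite{kaltofen}.
We give their argument in a one-sided form, which also yields part (ii).

\begin{lemma}\label{lem:toep}
Let $M$ have rank $r$, let $B$ be $\nu\times t$, and let $C$ be $t\times\nu$.
With high probability,
\begin{enumerate}
\item[(i)] all leading principal minors of $N=(UML)[:\!r,:\!r]$ are nonzero,
\item[(ii)] the first $\min(\nu,r+t)$ rows of $U\begin{bmatrix}M&B\end{bmatrix}$ span its row space, and the first $\min(\nu,r+t)$ columns of $\left[\begin{smallmatrix}M\\C\end{smallmatrix}\right]L$ span its column space.
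\end{enumerate}
\end{lemma}
\begin{proof}
We claim that for any fixed $X$ with $\nu$ rows and rank $\rho$, the first $\rho$ rows of $UX$ are independent with high probability.
We may assume that $X$ has exactly $\rho$ columns.
Write $U[i,j]=u_{j-i}$, with $u_0=1$ and $u_e=0$ for $e<0$.
By the Cauchy--Binet formula,
\[\det (UX)[:\!\rho,:]=\sum_{J}\det U[:\!\rho,J]\,\det X[J,:],\qquad J=\{j_1<\cdots<j_\rho\}.\]
Give the variable $u_e$ weight $e^2$.
In $\det U[:\!\rho,J]$, the term of a permutation $\sigma$ is zero or has weight $\sum_i(j_{\sigma(i)}-i)^2$.
By the rearrangement inequality, the diagonal term $\prod_iu_{j_i-i}$ is the unique term of least weight.
This monomial determines $J$, because the sequence $j_i-i$ is nonnegative and nondecreasing.
Among the sets $J$ with $\det X[J,:]\ne0$, choose one whose diagonal term has least weight.
No other term of the sum can cancel it.
The determinant is thus a nonzero polynomial of degree at most $\rho$, which proves the claim.

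Part (ii) follows from the claim and its transpose, since both matrices have rank at most $r+t$.
For (i), the claim shows that the first $r$ rows of $UM$ are independent.
For each $j\le r$, the transposed claim applied to $(UM)[:\!j,:]$ then shows that $(UML)[:\!j,:\!j]$ is nonsingular.
\end{proof}

By (i) and Lemma~\ref{lem:peel}, a generalized inverse of $M$ is
\begin{equation}\label{eq:localinv}
M^-=L[:,:\!r]\,N^{-1}\,U[:\!r,:].
\end{equation}
If $M$ has product cost $\mu$, then $N$ has product cost $\Ot(\mu)$, although $N$ is dense.

\subsection{Block Krylov Form of the Inverse}

The following representation is that of Eberly et al.~\cite{eggsv07}.
We randomize the projection as well as the scaling, which permits a short proof.

\begin{lemma}\label{lem:krylov}
Let $N$ have order $r=O(n)$, product cost $\mu$, and nonzero leading principal minors, and let $1\le s\le r$.
With high probability and $\Ot(r\mu+rs^{\omega-1})$ operations, one can compute $O(rs)$ field elements from which $N^{-1}$ or $N^{-T}$ can be applied to any $t$ vectors with
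\[\Ot\Big(\frac rs\big(t\mu+\MM(s,t)\big)\Big)\]
operations.
\end{lemma}
\begin{proof}
Append an identity block to $N$, so that its order is $ds$ with $d=\lceil r/s\rceil$.
For random scalars $\alpha_i,\beta_i$, define
\[D=\diag(\alpha_1I_s,\ldots,\alpha_dI_s),\qquad X=\begin{bmatrix}\beta_1I_s&\cdots&\beta_dI_s\end{bmatrix}^T,\]
\[\Kr(N)=\begin{bmatrix}X&DNX&\cdots&(DN)^{d-1}X\end{bmatrix}.\]
We show by induction on $d$ that $\det\Kr(N)$ is a nonzero polynomial in the $\alpha_i$ and $\beta_i$.
For $d=1$ it is $\beta_1^s$.
For $d>1$, let primes denote restriction to the first $d-1$ blocks, and set $\alpha_d=0$.
The last block row of $\Kr(N)$ becomes $\begin{bmatrix}\beta_dI_s&0&\cdots&0\end{bmatrix}$, so
\[\det\Kr(N)=\pm\beta_d^s\det\begin{bmatrix}W&D'N'W&\cdots&(D'N')^{d-2}W\end{bmatrix},\qquad W=(DNX)'.\]
At $\beta_d=0$ we have $W=D'N'X'$, and the last determinant equals $\det(D'N')\det\Kr(N')$.
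This is nonzero by induction, so the product above is a nonzero polynomial.

The same argument applies to $N^T$.
With high probability, $\Kr(N)$ and $\Kr(N^T)$ are therefore both nonsingular, and
\begin{equation}\label{eq:krylov}
N^{-1}=\Kr(N)\,H^{-1}\,\Kr(N^T)^T,\qquad H=\Kr(N^T)^TN\,\Kr(N).
\end{equation}
For $0\le i,j<d$, block $(i,j)$ of $H$ is $X^TN(DN)^{i+j}X$, so $H$ is block Hankel.
The matrices $D$ and $X$ have product cost $O(r)$, so the $2d-1$ distinct blocks are obtained with $O(ds\mu)=O(r\mu)$ operations.
We store $D$, $X$, and the representation of $H^{-1}$ from Proposition~\ref{prop:hankel}.

The blocks of $\Kr(N^T)^Tx$ are $X^T(ND)^ix$, and $\Kr(N)y=\sum_j(DN)^jXy_j$ is evaluated by Horner's rule.
Each costs $O(d\mu)$ per vector, while $H^{-1}$ costs $\Ot(d\MM(s,t))$ for $t$ vectors.
The transpose of~\eqref{eq:krylov} is applied in the same way.
\end{proof}

\section{Sparse Linear Systems of Low Treewidth}
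\label{sec:sparse}

The algorithm has two integer parameters, a piece size $k$ and a block size $s$, with $1\le s\le\tau\le k$.
We analyze it for general values and select them at the end of the section.

\subsection{Partitioning the Tree Decomposition}

We need pieces with few vertices, few nonzeros, and a small boundary.
The construction is the usual one for protrusion decompositions (see, e.g.,~\cite{bodlaender}).

\begin{lemma}\label{lem:partition}
Let $\tau\le k<3n$.
With $\Ot(n\tau)$ operations, one can find a partition $V=S\sqcup V_1\sqcup\cdots\sqcup V_p$ with $p=O(n/k)$, and sets $S_i\subseteq S$, such that
\begin{enumerate}
\item[(i)] $|V_i|\le k$, and the rows and columns of $A$ indexed by $V_i$ contain at most $km/n$ nonzeros,
\item[(ii)] $|S_i|\le2\tau$, and every neighbor of a vertex of $V_i$ lies in $V_i\cup S_i$,
\item[(iii)] the graph of $A[S,S]$ has a binary tree decomposition $\hat T$, also computed, with $O(n/k)$ bags of size at most $2\tau$, in which $S_1,\ldots,S_p$ occur at distinct nodes.
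\end{enumerate}
\end{lemma}
\begin{proof}
Root $T$ and make it binary by duplicating bags.
Give a vertex $v$ the weight $1+e_vn/m$, where $e_v$ counts the nonzeros in row $v$ and column $v$, and assign this weight to the highest bag containing $v$.
The total weight is at most $3n$.

Proceed upward from the leaves.
Define the load of a node as its own weight plus the loads of its unmarked children, and mark the node if its load exceeds $k$.
At most $3n/k$ nodes are marked.
Then mark the root and the lowest common ancestor of each pair of marked nodes, which leaves $O(n/k)$ marked nodes.
The unmarked nodes form $O(n/k)$ connected components, each of weight at most $k$.
Each component is adjacent to one marked node above it.
It is adjacent to at most one below it, since two would have their lowest common ancestor inside the component.

Let $S$ be the union of the marked bags.
Let $V_i$ consist of the vertices outside $S$ that occur in the $i$th component, and let $S_i$ be the union of the marked bags adjacent to that component.
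All bags containing a vertex of $V_i$ lie in the $i$th component, so $V_i$ has weight at most $k$, which gives (i).
A vertex of $S$ that occurs in the $i$th component also occurs in an adjacent marked bag, which gives (ii).

For (iii), contract the $i$th component to one node with bag $S_i$.
By the preceding observation, every edge within $S$ is still covered.
The nodes containing $v\in S$ are now the marked nodes that contain $v$ and the contracted nodes adjacent to them.
These form a subtree, because the bags containing $v$ did so in $T$.
\end{proof}

When $k\geq3n$, we instead use the single piece $V_1=V$, with $S=S_1=\emptyset$.

\subsection{Sparse Compression Algorithm}

For each piece, let $M_i=A[V_i,V_i]$, $B_i=A[V_i,S_i]$, and $C_i=A[S_i,V_i]$.
Algorithm~\ref{alg:main} applies the transformation of Lemma~\ref{lem:toep} within each piece.
It then splits $V_i$ into indices $P_i$ that are eliminated, indices $Y_i$ that are passed to the interface system, and indices $Z_i$ that are peeled.

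\begin{algorithm}[ht]
\caption{tree-compress$(A,T,s,k)$}\label{alg:main}
\begin{algorithmic}[1]
\Require $A\in\F^{n\times n}$, a tree decomposition $T$ with bags of size at most $\tau$, and $1\le s\le\tau\le k$.
\Ensure With high probability, $\rank A$, $\det A$, and a representation of a generalized inverse $A^-$.
\State Compute $S$, $V_i$, $S_i$, and $\hat T$ by Lemma~\ref{lem:partition}, or take a single piece if $k\ge3n$.
\State Draw random unit upper and lower triangular Toeplitz matrices $U_i$ and $L_i$ of order $|V_i|$.
\State Define, without forming it, $\tilde A=\diag(U_1,\ldots,U_p,I)\,A\,\diag(L_1,\ldots,L_p,I)$, with $S$ ordered last.
\For{$i=1,\ldots,p$}
\State Compute $r_i=\rank M_i$ by Proposition~\ref{prop:wied}.
\State Let $P_i$ be the first $r_i$ indices of $V_i$, $Y_i$ the next $\min(|S_i|,|V_i|-r_i)$, and $Z_i$ the rest.
\State Let $N_i=\tilde A[P_i,P_i]$, and compute $\det N_i$ by Proposition~\ref{prop:wied}.
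\State If $r_i>0$, represent $N_i^{-1}$ by Lemma~\ref{lem:krylov} with block size $\min(s,r_i)$.
\EndFor
\State With $\hat V=S\cup Y_1\cup\cdots\cup Y_p$, form explicitly\label{li:schur}
\[\hat A=\tilde A[\hat V,\hat V]-\sum_{i=1}^p\tilde A[\hat V,P_i]\,N_i^{-1}\,\tilde A[P_i,\hat V].\]
\State Factorize $\hat A$ by Proposition~\ref{prop:tree}, using $\hat T$ with each $Y_i$ added to the bag $S_i$.\label{li:dense}
\State Set $\rank A=\rank\hat A+\sum_ir_i$.
\State Set $\det A=\det\hat A\prod_i\det N_i$ if every $Z_i$ is empty, and $\det A=0$ otherwise.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:main}
Let $\F$ be any field, and let $A\in\F^{n\times n}$ have at most $m\geq n$ nonzeros.
Given a tree decomposition with $O(n)$ bags of size at most $\tau$, and integers $1\le s\le\tau\le k$, Algorithm~\ref{alg:main} computes with high probability the rank, the determinant, and a representation of a generalized inverse $A^-$, using
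\begin{equation}\label{eq:cost}
\Ot\Big(\frac{m\tau k}{s}+ns^{\omega-1}+\frac ns\MM(s,\tau)+\frac{n\tau^\omega}{k}\Big)
\end{equation}
operations.
The size of the representation and the product cost of $A^-$ are
\begin{equation}\label{eq:solve}
\Ot\Big(\frac{mk}{s}+ns+\frac{n\tau^2}{k}\Big).
\end{equation}
\end{theorem}
\begin{proof}
With high probability, the conclusions of Lemma~\ref{lem:toep} for $(M_i,B_i,C_i)$, of Lemma~\ref{lem:krylov}, and of Proposition~\ref{prop:wied} hold for all pieces.
We assume that they do.

The nonzero columns of $A[V_i,:]$ all belong to $\begin{bmatrix}M_i&B_i\end{bmatrix}$.
Multiplication on the right by a nonsingular matrix preserves dependencies among rows.
By Lemma~\ref{lem:toep}(ii), the rows $Z_i$ of $\tilde A$ are therefore combinations of its rows $P_i\cup Y_i$.
The same holds for columns.
Hence Lemma~\ref{lem:peel} applies to $\tilde A$ with both index sets equal to $J=P\cup\hat V$, where $P=\bigcup_iP_i$.

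No edges join distinct pieces, so $\tilde A[P,P]=\diag(N_1,\ldots,N_p)$.
This block is nonsingular, and its Schur complement in $\tilde A[J,J]$ is $\hat A$.
Since the $U_i$ and $L_i$ have determinant one, the formulas for the rank and the determinant follow.
Formula~\eqref{eq:block} gives a generalized inverse of $\tilde A[J,J]$.
Padding it with zeros gives $\tilde A^-$, and we take
\[A^-=\pi\big(\diag(L_1,\ldots,L_p,I)\,\tilde A^-\,\diag(U_1,\ldots,U_p,I)\big).\]

The $i$th term of the sum in line~\ref{li:schur} is supported on the rows and columns $S_i\cup Y_i$.
So are the entries of $\tilde A[\hat V,\hat V]$ that have an index in $Y_i$, and its remaining entries are those of $A[S,S]$.
Thus line~\ref{li:dense} uses a valid tree decomposition, with bags of size at most $4\tau$.

We now bound the cost, first for $k<3n$.
Every block of $\tilde A$ that involves the $i$th piece is applied to vectors through
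\[\begin{bmatrix}U_i&0\\0&I\end{bmatrix}\begin{bmatrix}M_i&B_i\\C_i&0\end{bmatrix}\begin{bmatrix}L_i&0\\0&I\end{bmatrix},\]
which has product cost $\mu=\Ot(km/n)$.
The work for one piece consists of the following,
\begin{itemize}
\item computing $r_i$, $\det N_i$, and the representation of $N_i^{-1}$, at cost $\Ot(k\mu+ks^{\omega-1})$,
\item forming $\tilde A[P_i,S_i\cup Y_i]$ and the entries of $\tilde A[\hat V,\hat V]$ with an index in $Y_i$, at cost $O(\tau\mu)$,
\item applying $N_i^{-1}$ to these at most $4\tau$ columns, at cost $\Ot\big(\frac ks(\tau\mu+\MM(s,\tau))\big)$,
\item applying $\tilde A[S_i\cup Y_i,P_i]$ to the results, one column at a time, at cost $O(\tau\mu)$.
\end{itemize}
Since $s\le\tau\le k$, both $k\mu$ and $\tau\mu$ are at most $k\tau\mu/s$.
Summing over $O(n/k)$ pieces gives the first three terms of~\eqref{eq:cost}, and line~\ref{li:dense} gives the fourth.
The cost of the partition is covered by the first term.

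By~\eqref{eq:block}, a product with $A^-$ or its transpose takes one product with $\hat A^-$ or its transpose, at cost $O(n\tau^2/k)$.
It also takes, for each piece, $O(1)$ products of cost $\mu$ and $O(1)$ applications of $N_i^{-1}$ or $N_i^{-T}$, each of cost $\Ot(k\mu/s+ks)$.
This gives~\eqref{eq:solve}.
The stored data consist of $A$, the Toeplitz and Krylov representations, and the factors of $\hat A$, and have size $\Ot(m+ns+n\tau^2/k)$.

If $k\ge3n$, then $\hat V$ is empty and the single piece has product cost $\Ot(m)$.
The algorithm then costs $\Ot(nm+ns^{\omega-1})$, and $A^-$ has size and product cost $\Ot(m(1+n/s)+ns)$.
These are again within~\eqref{eq:cost} and~\eqref{eq:solve}.
\end{proof}

Balancing the terms reduces the work and the storage of elimination by the same factor.

\begin{corollary}\label{cor:exp}
Under the assumptions of Theorem~\ref{thm:main}, and with $\delta$ as in~\eqref{eq:delta}, each of the following holds for a suitable choice of $s$ and $k$.
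\begin{enumerate}
\item[(a)] The cost is $\Ot(m\tau^{\omega-1-\delta})$, and $A^-$ has size and product cost $\Ot(m\tau^{1-\delta})$.
\item[(b)] If $m\le n\tau^{\omega-2}$, the cost is $\Ot(n\tau^{\omega-1}/g)$, and $A^-$ has size and product cost $\Ot(n\tau/g)$, where
\[g=\big(n\tau^{\omega-2}/m\big)^{(\omega-2)/(2\omega-3)}.\]
\item[(c)] With the multiplication algorithms of~\cite{alman,legall}, the cost is $\Ot(m\tau^{1.28})$.
\end{enumerate}
\end{corollary}
\begin{proof}
For (b), note that $1\le g\le\tau^{\omega-2}$, and take $k=\lceil g\tau\rceil$ and $s=\lceil\tau g^{-1/(\omega-2)}\rceil$.
The last term of~\eqref{eq:cost} is $O(n\tau^{\omega-1}/g)$.
So are the two middle terms, which are $O(n\tau s^{\omega-2})$.
The definition of $g$ gives
\[\frac{mk}{s}=O\big(mg^{1+1/(\omega-2)}\big)=O\big(n\tau^{\omega-2}/g\big),\]
which bounds the first term.
Since $\omega\le3$, we have $\tau^{\omega-2}\le\tau$ and $s=O(\tau/g)$, so each term of~\eqref{eq:solve} is $O(n\tau/g)$.

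For (a), use the parameters that (b) prescribes for $m=n$, so that $g=\tau^\delta$.
Each term is then at most $m/n$ times its value for $m=n$.

For (c), over every field we may take $\omega=2.372$~\cite{alman} and $\MM(s,s^{1.2})=O(s^{2.537})$~\cite{legall}.
Let $s=\lceil\tau^{0.82}\rceil$ and $k=\lceil\tau^{1.096}\rceil$.
Then $s^{1.2}=O(\tau)$, and splitting the columns into groups gives $\MM(s,\tau)=O(\tau s^{1.337})$.
The exponents of $\tau$ in the four terms of~\eqref{eq:cost} are at most $1.276$, $1.126$, $1.277$, and $1.276$.
\end{proof}

The choice $\omega=3$ is always available and gives $\delta=1/3$.
For the graphs of Example~\ref{ex:chain}, we thus obtain an exact solver that stores $\Ot(n\tau^{2/3})$ field elements and spends that many operations per right-hand side.
This is below the size of the Cholesky factor in any order.

\section{Simulation of Graph States and Clifford Circuits}
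\label{sec:clifford}

In this section, $\F=\F_2$.
Let $A$ be a symmetric matrix with off-diagonal entries in $\{0,1\}$ and diagonal entries in $\{0,1,2,3\}$, and let $q(x)=x^TAx\bmod4$.
This value depends only on $x\bmod 2$.
All other linear algebra with $A$ is done modulo 2, and we have
\begin{equation}\label{eq:polar}
q(x+y)=q(x)+q(y)+2x^TAy\pmod 4.
\end{equation}
Conversely, a function $q:\F_2^n\to\mathbb Z_4$ that satisfies~\eqref{eq:polar} for a symmetric matrix over $\F_2$ is of this form, with diagonal entries $q(e_j)$.
The phased graph state of $q$ is $2^{-n/2}\sum_x\mathrm i^{q(x)}|x\rangle$.
Measuring each of its qubits in the $X$ basis gives the outcome $z$ with probability
\[p(z)=\Big|2^{-n}\sum_x\mathrm i^{q(x)}(-1)^{z^Tx}\Big|^2=2^{-n}\sum_{u\in\ker A}\mathrm i^{q(u)}(-1)^{z^Tu},\]
where the second equality follows by expanding the square and using~\eqref{eq:polar}.

\begin{definition}[Reference Outcome]
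A reference outcome of $q$ is a vector $z\in\F_2^n$ such that $q(u)=2z^Tu$ for all $u\in\ker A$.
\end{definition}

By~\eqref{eq:polar}, $q$ is additive on $\ker A$ and takes values in $\{0,2\}$ there, so a reference outcome exists.
The formula for $p$ shows that $p$ is uniform on the set of reference outcomes, which is a coset of $\range A$.
Finding one is the hidden linear function problem of Bravyi, Gosset, and K\"onig~\cite{bgk}.
For the interface system, we use the following known result.

\begin{proposition}[{\cite{gosset}, \cite[Theorem~1.3]{pang}}]\label{prop:pang}
Given a tree decomposition of width $O(\tau)$ for a phased graph state on $n$ qubits, a sample from $p$, and hence a reference outcome, can be computed in time $\Ot(n\tau^{\omega-1})$.
\end{proposition}

\subsection{Reference Outcomes without a Null-Space Basis}

A piece with $k$ vertices may have nullity $\Theta(k)$, whereas our budget allows $\Ot(\tau)$ solves per piece.
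The next lemma finds a reference outcome at the cost of Wiedemann's algorithm, regardless of the nullity or the treewidth.

\begin{lemma}\label{lem:hlf}
Let $q$ be given by a matrix $M$ of order $\nu\le n$ with at most $\mu\ge\nu$ nonzeros.
A reference outcome of $q$ can be computed with high probability in time $\Ot(\nu\mu)$.
\end{lemma}
\begin{proof}
We first replace $q$ by a quadratic form that makes sense over $\E$.
Write the diagonal of $M$ as $a+2b$ with $a,b\in\{0,1\}^\nu$.
Let $W$ be the upper triangular matrix over $\F_2$ with diagonal $b$ and with entries $m_{ij}+a_ia_j$ for $i<j$.
Using prefix sums, $W$ has product cost $O(\mu)$.
For $u\in\ker M$, the integer $e=\sum_ja_ju_j$ is even, because $q(u)$ is even.
Hence $\binom e2\equiv e/2\pmod2$, and
\[q(u)=e+2\sum_jb_ju_j+2\sum_{i<j}m_{ij}u_iu_j=2u^TWu\pmod4.\]
If $z$ is any reference outcome, it follows that $u^TWu=z^Tu$ on $\ker M$.
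In particular this form is additive, so $u^T(W+W^T)v=0$ for $u,v\in\ker M$.
A basis $v_1,v_2,\ldots$ of $\ker M$ over $\F_2$ is also a basis of the kernel over $\E$.
For $u=\sum_lc_lv_l$ with $c_l\in\E$, we obtain
\[u^TWu=\sum_lc_l^2\,z^Tv_l=(z^Tu)^2.\]

Let $\Pi=I-M^-M$, with $M^-$ as in~\eqref{eq:localinv}.
The columns of $\Pi$ lie in the kernel, so the $j$th entry of $\zeta=\Pi^Tz$ is the square root of $(\Pi^TW\Pi)[j,j]$.
Square roots in $\E$ are unique and take $O(\log n)$ squarings.
For $u\in\ker M$ over $\F_2$, we have $\pi(\zeta)^Tu=\pi(z^T\Pi u)=z^Tu$.
Thus $\pi(\zeta)$ is a reference outcome, and it suffices to compute the diagonal of $\Pi^TW\Pi$.

Write $\Pi=I-XN^{-1}Y$, where $X=L[:,:\!r]$ and $Y=U[:\!r,:]M$.
Inverting a block triangular matrix shows that
\[\Pi^TW\Pi=W-F_1Q^{-1}F_2,\qquad
F_1=\begin{bmatrix}Y^T&WX\end{bmatrix},\quad
Q=\begin{bmatrix}N^T&X^TWX\\0&N\end{bmatrix},\quad
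F_2=\begin{bmatrix}X^TW\\Y\end{bmatrix}.\]
The matrices $F_1$, $Q$, and $F_2$ have product cost $\Ot(\mu)$.
The leading principal minors of $Q$ are nonzero, since those of $N$ are.
Applying~\eqref{eq:krylov} to $Q$ with $s=1$ gives
\[F_1Q^{-1}F_2=\big(F_1\Kr(Q)\big)\,\Big(H^{-1}\big(F_2^T\Kr(Q^T)\big)^T\Big).\]
We form $F_1\Kr(Q)$ and $F_2^T\Kr(Q^T)$ explicitly, with $O(\nu)$ matrix-vector products.
As $H$ is a scalar Hankel matrix, the multiplication by $H^{-1}$ costs $\Ot(\nu^2)$.
Each of the $\nu$ diagonal entries is then an inner product of length $2r\le2\nu$.
\end{proof}

\subsection{Graph States of Low Treewidth}

We now compress the quadratic form along the partition of Lemma~\ref{lem:partition}.
The interface matrix has saddle-point structure, with at most $2\tau$ constraints from each piece.

\begin{theorem}\label{thm:graph}
Let a phased graph state on $n$ qubits be given by a matrix $A$ with at most $m\ge n$ nonzeros, together with a tree decomposition with $O(n)$ bags of size at most $\tau$.
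For any $1\le s\le\tau\le k$, a reference outcome can be computed with high probability within the time bound~\eqref{eq:cost}.
Within the same bound and with high probability, given $J\subseteq V$ and $y\in\F_2^J$, one can compute the probability that the outcome equals $y$ on $J$ and, if it is positive, sample from $p$ conditioned on that event.
\end{theorem}
\begin{proof}
If $k\ge3n$, Lemma~\ref{lem:hlf} gives a reference outcome in time $\Ot(mn)$, which is within~\eqref{eq:cost}.
Otherwise, apply Lemma~\ref{lem:partition} and write
\[A=\begin{bmatrix}M&B\\B^T&A[S,S]\end{bmatrix},\qquad M=\diag(M_1,\ldots,M_p).\]
We split vectors accordingly as $x=(x_0,x_S)$.
Formula~\eqref{eq:localinv}, Lemma~\ref{lem:krylov}, and the map $\pi$ give a generalized inverse $G_i$ of $M_i$ over $\F_2$.
Let $M_i^-=G_i^TM_iG_i$ and $M^-=\diag(M_1^-,\ldots,M_p^-)$.
Since $M_iG_iM_i=M_iG_i^TM_i=M_i$, the matrix $M^-$ is symmetric and satisfies $MM^-M=M$ and $M^-MM^-=M^-$.

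\emph{The interface form.}
Use Lemma~\ref{lem:hlf} to find a reference outcome for each $M_i$, and concatenate these into a vector $f$.
The form $q'(x)=q(x)+2f^Tx_0$ also satisfies~\eqref{eq:polar}, and $q'(u,0)=0$ for all $u\in\ker M$.
Let the columns of $R_i$ be a basis of $B_i^T\ker M_i\subseteq\F_2^{S_i}$.
Let $R=\begin{bmatrix}R_1&\cdots&R_p\end{bmatrix}$, with each $R_i$ extended by zero rows to all of $S$.
With $\Lambda v=(M^-Bv,\,v)$, define
\[\hat q(v,\lambda)=q'(\Lambda v)+2v^TR\lambda,\qquad
\hat A=\begin{bmatrix}A[S,S]+B^TM^-B&R\\R^T&0\end{bmatrix}.\]
The leading block of $\hat A$ equals $\Lambda^TA\Lambda$, so $\hat q$ satisfies~\eqref{eq:polar} with the matrix $\hat A$.
Adding the variables $\lambda_i$ that multiply $R_i$ to the bag $S_i$ of $\hat T$ gives a tree decomposition for $\hat A$ with bags of size at most $4\tau$.

Let $(\hat z_S,\hat z_1,\ldots,\hat z_p)$ be a reference outcome of $\hat q$, found by Proposition~\ref{prop:pang}.
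Since $R_i$ has full column rank, we can solve $R_i^Tc_i=\hat z_i$.
Let $h$ be the concatenation of the vectors $B_ic_i$.
We claim that
\begin{equation}\label{eq:lift}
z=\big(f+h,\ \hat z_S+B^TM^-h\big)
\end{equation}
is a reference outcome of $q$.

\emph{Correctness.}
Let $x\in\ker A$, so that $Mx_0=Bx_S$ and $B^Tx_0=A[S,S]x_S$.
The first equation gives $MM^-Bx_S=Bx_S$.
Hence $u=x_0+M^-Bx_S$ lies in $\ker M$, and $A\Lambda x_S$ vanishes outside $S$.
Applying~\eqref{eq:polar} to $x=\Lambda x_S+(u,0)$ yields $q'(x)=q'(\Lambda x_S)$.

Let $u_i$ be the part of $u$ on $V_i$, and define $\lambda_i$ by $R_i\lambda_i=B_i^Tu_i$.
Every column of $R$ has the form $B^Tu'$ with $u'\in\ker M$, and $u'^TBx_S=u'^TMx_0=0$.
Thus $R^Tx_S=0$.
Moreover,
\[\big(A[S,S]+B^TM^-B\big)x_S+R\lambda=A[S,S]x_S+B^T(M^-Bx_S+u)=A[S,S]x_S+B^Tx_0=0.\]
It follows that $(x_S,\lambda)\in\ker\hat A$, and so
\[q'(x)=q'(\Lambda x_S)=\hat q(x_S,\lambda)=2\Big(\hat z_S^Tx_S+\sum_ic_i^TR_i\lambda_i\Big)=2\big(\hat z_S^Tx_S+h^Tu\big).\]
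Substituting the definitions of $u$ and $q'$ gives $q(x)=2z^Tx$, as claimed.

\emph{Cost.}
The calls to Lemma~\ref{lem:hlf} cost $\Ot(k^2m/n)$ per piece, or $\Ot(mk)$ in total.
To find $R_i$, apply $B_i^T(I-M_i^-M_i)$ to $|S_i|+O(\log n)$ uniformly random vectors.
The results are uniform in $B_i^T\ker M_i$ and span it with high probability.
Extracting a basis and solving for $c_i$ cost $\Ot(\tau^\omega)$.

The leading block of $\hat A$ is assembled from the vectors $u_{ij}=M_i^-B_ie_j$, $j\in S_i$, by sparse products with $B_i^T$.
The same vectors give the diagonal entries of $\hat q$ modulo 4, namely zero for the variables $\lambda$, and
\[\hat q(e_j,0)=q(e_j)+\sum_{i:\,j\in S_i}\big(q'(u_{ij})+2u_{ij}^TB_ie_j\big),\qquad j\in S,\]
where $u_{ij}$ is extended by zeros.
Each summand costs $O(km/n)$.
Including~\eqref{eq:lift}, each piece thus requires $\Ot(\tau)$ sparse products and applications of $M_i^-$.
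These are bounded as in the proof of Theorem~\ref{thm:main}.
Finally, $\hat A$ has order $O(n\tau/k)$, so Proposition~\ref{prop:pang} costs $\Ot(n\tau^\omega/k)$.

\emph{Conditioning.}
The distribution $p$ is that of $z+A\xi$ for uniform $\xi\in\F_2^n$.
The outcome equals $y$ on $J$ exactly when $A[J,:]\xi=y+z_J$.
This has probability $2^{-\rank A[J,:]}$ if the system is solvable, and zero otherwise.
Let $A'$ be $A$ with the rows outside $J$ set to zero, let $b$ be $y+z_J$ padded with zeros, and apply Theorem~\ref{thm:main} to $A'$.
This gives the rank and decides solvability.
For uniform $\eta$, the vector $\xi=A'^-b+(I-A'^-A')\eta$ is a uniform solution, and $z+A\xi$ is the required sample.
\end{proof}

\subsection{Circuits with Intermediate Measurements}

We consider circuits that start in the state $|0^w\rangle$ and consist of Hadamard gates, phase gates, controlled-$Z$ gates, measurements in the computational basis, and resets to $|0\rangle$.
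A circuit is nonadaptive if its sequence of operations does not depend on the measurement outcomes.

\begin{corollary}\label{cor:circuit}
Consider a nonadaptive Clifford circuit on $w$ qubits with $\ell\ge w$ operations.
With failure probability $\ell^{-c}$ for any fixed $c$, one can sample its measurement outcomes, or compute the probability that a given subset of them takes given values, in time $\Ot(\ell w^{\omega-1-\delta})$, where $\Ot$ hides powers of $\log\ell$.
The time is $\Ot(\ell w^{5/3})$ with classical matrix multiplication, and can be made $\Ot(\ell w^{1.28})$ with rectangular matrix multiplication.
\end{corollary}
\begin{proof}
We use the standard sum over paths.
First rewrite the circuit so that qubits are prepared in $|+\rangle$ and removed by measurement in the $X$ basis.
The state $|0\rangle$ is $|+\rangle$ followed by a Hadamard gate.
A computational-basis measurement is a controlled-$Z$ gate with a new qubit in $|+\rangle$, which is then measured.
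A reset measures the qubit, ignores the outcome, and prepares a new one.
At the end, we measure all remaining qubits and ignore those outcomes.
The new circuit has $O(\ell)$ steps and at most $w+1$ qubits at any time.

Cut each wire at its Hadamard gates, and give each segment a binary variable.
Build $q$ by adding $x_j$ for a phase gate on segment $j$, and $2x_ix_j$ for a controlled-$Z$ or Hadamard gate between segments $i$ and $j$.
Let $J$ be the set of segments that end in a Hadamard gate.
Every other segment $j$ ends in a measurement, whose outcome $z_j$ contributes the factor $(-1)^{z_jx_j}$.
The amplitude of a sequence of outcomes is therefore a fixed multiple of $\sum_x\mathrm i^{q(x)}(-1)^{z^Tx}$, with $z_J=0$.
Hence the outcomes are distributed according to $p$ conditioned on $z_J=0$, and any marginal probability is a ratio of two probabilities computed by Theorem~\ref{thm:graph}.

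The form $q$ has $O(\ell)$ variables and terms, and we may add isolated variables so that there are $\Theta(\ell)$ of them.
The sets of segments present at each step form a path decomposition with bags of size at most $w+2$.
The bounds follow from Theorem~\ref{thm:graph} with the parameters of Corollary~\ref{cor:exp}.
\end{proof}

\section{Conclusion}

For matrices with $O(n)$ nonzeros and a given tree decomposition, the work $n\tau^{\omega-1}$ and the storage $n\tau$ of elimination are not barriers to exact randomized computation.
Up to powers of $\log n$, both can be divided by $\tau^\delta$, over every field and at every rank.
The same gain in time applies to nonadaptive Clifford circuits with intermediate measurements, and it does not depend on fast matrix multiplication.
Some sparsity assumption is needed unless dense linear algebra can also be accelerated, since $\tau=n$ includes all dense matrices.

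Our algorithm returns a generalized inverse rather than triangular factors, and it computes outcome probabilities rather than amplitudes with their phases.
It does not provide the inertia of a real symmetric matrix.
We make no claim of numerical stability, as Krylov bases and Hankel matrices are typically very ill-conditioned.
In view of the progress on the bit complexity of general sparse systems~\cite{pengvempala,kelner}, a finite-precision version of Theorem~\ref{thm:main} would be of interest.

The main remaining question is whether the cost can be brought down to $\Ot(m\tau)$.
That bound would agree with Wiedemann's algorithm at $\tau=n$, and would make a measurement in a Clifford circuit as cheap, on average and up to logarithms, as a gate is in the tableau method.

\begin{thebibliography}{99}

\bibitem{aaronson} S.~Aaronson and D.~Gottesman, \emph{Improved simulation of stabilizer circuits}, Phys. Rev. A, 70 (2004), 052328.

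\bibitem{alman} J.~Alman, R.~Duan, V.~Vassilevska Williams, Y.~Xu, Z.~Xu, and R.~Zhou, \emph{More asymmetry yields faster matrix multiplication}, in Proc. SODA, 2025.

\bibitem{alonyuster} N.~Alon and R.~Yuster, \emph{Matrix sparsification and nested dissection over arbitrary fields}, J. ACM, 60 (2013).

\bibitem{bodlaender} H.~L. Bodlaender, F.~V. Fomin, D.~Lokshtanov, E.~Penninkx, S.~Saurabh, and D.~M. Thilikos, \emph{(Meta) kernelization}, J. ACM, 63 (2016).

\bibitem{bgk} S.~Bravyi, D.~Gosset, and R.~K\"onig, \emph{Quantum advantage with shallow circuits}, Science, 362 (2018), pp.~308--311.

\bibitem{casacuberta} S.~Casacuberta and R.~Kyng, \emph{Faster sparse matrix inversion and rank computation in finite fields}, in Proc. ITCS, 2022.

\bibitem{eggsv06} W.~Eberly, M.~Giesbrecht, P.~Giorgi, A.~Storjohann, and G.~Villard, \emph{Solving sparse rational linear systems}, in Proc. ISSAC, 2006.

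\bibitem{eggsv07} W.~Eberly, M.~Giesbrecht, P.~Giorgi, A.~Storjohann, and G.~Villard, \emph{Faster inversion and other black box matrix computations using efficient block projections}, in Proc. ISSAC, 2007.

\bibitem{fomin} F.~V. Fomin, D.~Lokshtanov, M.~Pilipczuk, S.~Saurabh, and M.~Wrochna, \emph{Fully polynomial-time parameterized computations for graphs and matrices of low treewidth}, ACM Trans. Algorithms, 14 (2018).

\bibitem{furer} M.~F\"urer, C.~Hoppen, and V.~Trevisan, \emph{Fast Gaussian elimination for low treewidth matrices}, in Proc. ESA, 2025.

\bibitem{george} A.~George, \emph{Nested dissection of a regular finite element mesh}, SIAM J. Numer. Anal., 10 (1973), pp.~345--363.

\bibitem{giesbrecht} M.~Giesbrecht, \emph{Computing Smith forms modulo $p^2$ of sparse matrices faster than matrix multiplication}, arXiv:2607.05800, 2026.

\bibitem{giorgi} P.~Giorgi, C.-P. Jeannerod, and G.~Villard, \emph{On the complexity of polynomial matrix computations}, in Proc. ISSAC, 2003.

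\bibitem{gosset} D.~Gosset, D.~Grier, A.~Kerzner, and L.~Schaeffer, \emph{Fast simulation of planar Clifford circuits}, Quantum, 8 (2024), 1251.

\bibitem{kaltofen} E.~Kaltofen and B.~D. Saunders, \emph{On Wiedemann's method of solving sparse linear systems}, in Proc. AAECC-9, Lecture Notes in Comput. Sci. 539, 1991, pp.~29--38.

\bibitem{kelner} J.~A. Kelner, \emph{Solving linear systems in $\Ot(mn\log\frac\kappa\epsilon)$ bit operations}, arXiv:2609.38101, 2026.

\bibitem{labahn} G.~Labahn, D.~K. Choi, and S.~Cabay, \emph{The inverses of block Hankel and block Toeplitz matrices}, SIAM J. Comput., 19 (1990), pp.~98--123.

\bibitem{legall} F.~Le~Gall and F.~Urrutia, \emph{Improved rectangular matrix multiplication using powers of the Coppersmith--Winograd tensor}, in Proc. SODA, 2018.

\bibitem{lrt} R.~J. Lipton, D.~J. Rose, and R.~E. Tarjan, \emph{Generalized nested dissection}, SIAM J. Numer. Anal., 16 (1979), pp.~346--358.

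\bibitem{openai} OpenAI, \emph{An upper bound of 9/4 for the matrix multiplication exponent}, preprint, github.com/openai/math, 2026.

\bibitem{pang} Y.~Pang and E.~Solomonik, \emph{Simulating Clifford circuits with Gaussian elimination}, arXiv:2511.06127, 2025.

\bibitem{pengvempala} R.~Peng and S.~Vempala, \emph{Solving sparse linear systems faster than matrix multiplication}, in Proc. SODA, 2021.

\bibitem{solomonik} E.~Solomonik, \emph{Sparse LDL, LU, and inverse butterfly factorization via tree decomposition}, arXiv:2504.20305, 2025.

\bibitem{wiedemann} D.~Wiedemann, \emph{Solving sparse linear equations over finite fields}, IEEE Trans. Inform. Theory, 32 (1986), pp.~54--62.

\end{thebibliography}

\end{document}
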